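# Sparse Policies with Optimal Sensitivity for Markov Decision Processes with Continuous States

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the number of actions that a smooth, near-optimal policy must keep at each state is determined up to a factor $1+\eta$. We consider Markov decision processes (MDPs) with a $d$-dimensional state space, $L$-Lipschitz optimal action values and arbitrarily many actions. For every $\eta>0$, we construct a policy with performance error $\varepsilon$ which uses at most $\lceil(1+\eta)d\rceil$ actions at every state and whose Lipschitz constant is $O_\eta\big(\sqrt d\,L/((1-\gamma)\varepsilon)\big)$. Both bounds are sharp in the worst case. With $d$ actions per state, no continuous policy is near optimal. With any number of actions per state, the order of the Lipschitz constant cannot be improved. Earlier constructions attain either a support of size $O(d)$ or the optimal Lipschitz constant, but not both. The proposed policy applies sparsemax to random anchor states instead of actions, and a percolation argument is used to repair the states where the random construction fails.

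## I. Introduction

Markov decision processes (MDPs) for robot control usually have a continuous state space and a large, finely discretized action space. Their greedy optimal policy jumps from one action to another under an arbitrarily small change of the observed state. A multi-modal policy can remove these jumps by shifting probability gradually between good actions.

Entropy regularization yields such a policy [2], but it gives positive probability to every action. Lee, Choi, and Oh [1] proposed the sparse MDP, whose optimal policy is a sparsemax distribution [3]. They proved that its performance error stays bounded as the number of actions grows, and the approach has since been extended to other algorithms and regularizers [4]–[6]. However, this error bound controls neither the number of supporting actions nor the smoothness of the policy. Both can deteriorate linearly with the number of actions. It is therefore natural to ask how few actions a smooth, near-optimal policy can use, and how much smoothness must be given up in exchange.

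In this paper, we show that the required number of actions is essentially the dimension $d$ of the *state* space. With $d$ actions per state, even continuity can be impossible. With $(1+\eta)d$ actions per state, one attains, up to a factor depending only on $\eta$, the best worst-case Lipschitz constant available to any policy. The size of the action space does not enter.

The main step is a geometric theorem. We construct a partition of unity on $\mathbb R^d$ whose functions have supports of unit radius, of which at most $\lceil(1+\eta)d\rceil$ are nonzero at any point, and whose $\ell_1$ Lipschitz constant is $O_\eta(\sqrt d)$. To our knowledge, the best previous constant with $O(d)$ nonzero functions was $O(d)$. The matching lower bounds adapt classical topological and isoperimetric arguments.

## II. Background

### A. Markov Decision Processes

An MDP has a compact state space $\mathcal S\subset\mathbb R^d$, a finite action space $\mathcal A$, a transition kernel, a bounded measurable reward $r$, and a discount factor $\gamma\in(0,1)$. We write $V^\pi$ for the value of a policy $\pi$, and $V^*$, $Q^*$ for the optimal values. The Euclidean norm is $|\cdot|$, and $t_+=\max(t,0)$. We assume that

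$$|Q^*(s,a)-Q^*(s',a)|\le L|s-s'|\qquad\text{for all } s,s',a. \tag{1}$$

Conditions on the model which imply (1) can be found in [8]. The *performance error*, *support size* and *sensitivity* of a policy are

$$\begin{aligned}
\mathrm{Err}(\pi)&=\sup_s\,\big(V^*(s)-V^\pi(s)\big),\\
\mathrm{Supp}(\pi)&=\max_s\,\#\{a:\pi(a|s)>0\},\\
\mathrm{Sens}(\pi)&=\sup_{s\ne s'}\frac{\|\pi(\cdot|s)-\pi(\cdot|s')\|_1}{|s-s'|}.
\end{aligned}$$

The actions at two states $s,s'$ can be coupled so that they differ with probability at most $\frac12\mathrm{Sens}(\pi)|s-s'|$. For fixed $L,\varepsilon>0$ and $\gamma$, the trade-off among the three quantities is described by

$$\Lambda(d,k)=\sup_{\text{MDP}}\ \inf\{\mathrm{Sens}(\pi):\mathrm{Supp}(\pi)\le k,\ \mathrm{Err}(\pi)\le\varepsilon\},$$

where the supremum is over all MDPs in dimension $d$ that satisfy (1).

### B. Regularized Markov Decision Processes

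A soft or sparse MDP with coefficient $\alpha$ applies the same rule, softmax or sparsemax, to its scaled action values at every state. Epasto et al. [7] studied arbitrary rules of this kind. They proved that the best product of the one-step loss and the $\ell_\infty\to\ell_1$ Lipschitz constant is $\Theta(\log|\mathcal A|)$. The following elementary facts show that the dependence on $|\mathcal A|$ persists in our setting.

**Proposition 1.** (a) Let a continuous rule map each $Q\in\mathbb R^{\mathcal A}$ to a distribution $p(Q)$, with $\max Q-\langle p(Q),Q\rangle$ bounded. Then $p(Q)$ has full support for some $Q$.

(b) For every $\alpha>0$ and even $|\mathcal A|$, there is an MDP with $d=L=1$ whose soft and sparse optimal policies satisfy

$$\mathrm{Err}(\pi^{soft})\,\mathrm{Sens}(\pi^{soft})\ge\frac{\log|\mathcal A|}{6(1-\gamma)},\qquad
\mathrm{Err}(\pi^{sp})\,\mathrm{Sens}(\pi^{sp})\ge\frac{|\mathcal A|}{16(1-\gamma)}.$$

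The proof is given in Appendix G.

### C. Randomized Rounding of States

Another way to obtain a stochastic policy is to round the state to a random nearby anchor and act greedily there.

**Definition 1.** A *$(k,\rho,\ell)$-rounding* of $\mathbb R^d$ is a locally finite family of anchors $c_i\in\mathbb R^d$, with weights $w_i:\mathbb R^d\to[0,1]$ summing to one, such that for all $x,y$:

1. at most $k$ of the weights $w_i(x)$ are nonzero;
2. $w_i(x)>0$ implies $|x-c_i|\le\rho$;
3. $\|w(x)-w(y)\|_1\le\ell|x-y|$.

By scaling, only $k$ and the product $\rho\ell$ matter.

Interpolation on the Kuhn triangulation [9], which is standard in optimal control [10], rounds $x$ to $\lfloor x+U\mathbf 1\rfloor$ with $U$ uniform on $[0,1)$. It has $k=d+1$ and $\rho=\sqrt d$. Two points are rounded differently with probability at most $\|x-y\|_1$, so we may take $\ell=2\sqrt d$ and $\rho\ell=2d$.

Random partitions achieve the optimal order $\rho\ell=O(\sqrt d)$ [11]–[13], but a point then has exponentially or infinitely many possible anchors.

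Blurring the boundaries of one fixed partition leaves little room between these extremes. If the cells have diameter at most one and every ball of radius $t$ meets at most $k$ cells, then $k\ge(1+2t)^d$ [14]. Hence, for $k=O(d)$, the available margin is only $O((\log d)/d)$. Table I summarizes the comparison.

**Table I. Worst-case guarantees.** The last column is in units of $L/(1-\gamma)$.

| Policy | Support size | Error × sensitivity |
|---|---|---|
| Soft MDP | $\lvert\mathcal A\rvert$ | $\Omega(\log\lvert\mathcal A\rvert)$ |
| Sparse MDP | $\lvert\mathcal A\rvert$ | $\Omega(\lvert\mathcal A\rvert)$ |
| Kuhn interpolation | $d+1$ | $O(d)$ |
| Random partitions | up to $\lvert\mathcal A\rvert$ | $O(\sqrt d)$ |
| **This paper** | $\lceil(1+\eta)d\rceil$ | $O_\eta(\sqrt d)$ |
| Lower bounds | $d+1$ | $\Omega(\sqrt d)$ |

## III. Sparse Rounding of the State Space

We show that the advantages of the two classical roundings can be obtained together.

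**Theorem 1.** For every $\eta\in(0,1]$ there is a constant $C_\eta\le(2/\eta)^{O(1/\eta)}$ with the following property. For all $d\ge1$, $\rho>0$ and integers $k\ge(1+\eta)d$, the space $\mathbb R^d$ has a $(k,\rho,C_\eta\sqrt d/\rho)$-rounding.

We first define sparsemax weights on random anchors. We then identify the points near which these weights are smooth, and show that the remaining points form small clusters. Each cluster is repaired with one additional anchor. All proofs are in the Appendix.

### A. Notations and Properties

If $\eta d<6$, Theorem 1 follows from Kuhn interpolation, since $k\ge d+1$ and $2d\le2\sqrt{6/\eta}\sqrt d$. We therefore assume $\eta d\ge6$ and use the parameters in Table II.

**Table II. Parameters of the construction.**

| Role | Definition |
|---|---|
| Spare anchors | $m=\lfloor\eta d/3\rfloor$ |
| Constants | $K=e^{34}+1,\quad \kappa=96/\eta,\quad M=C_0/\eta^2$ |
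| Anchor intensity | $n=Md$ |
| Score resolution | $\omega=M^{-\kappa}$ |
| Spatial resolution | $\delta=\omega/M^2$ |
| Scales | $R_j=10^jM$ |
| Number of scales | the least integer $J$ with $2^J>2(\kappa+4+\log d)$ |
| Period | $P=10(R_J+\sqrt d)$ |

The absolute constant $C_0$ is chosen large enough that

$$M\ge3600K/\eta^2,\qquad M\ge8(\kappa+6)\log M. \tag{2}$$

Note that $\delta$ does not depend on $d$. We also have $m\ge\eta d/6$, $m-1\ge\eta d/12$ and $d+3m\le\min(k,2d)$.

Let $\mathcal V$ be a $\frac12$-net of the unit sphere with at most $5^d$ points, multiplied by $4$. Its convex hull contains the ball of radius $2$.

Let $\mathcal N\subset\mathbb R^d$ be the lift of a maximal $\delta$-separated subset of the torus $\mathbb R^d/P\mathbb Z^d$. Every point is within $\delta$ of $\mathcal N$. By comparing volumes, a ball of radius $t\ge\delta$ contains at most $(3t/\delta)^d$ points of $\mathcal N$.

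### B. Sparsemax over Random Anchors

Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$, and define

$$\bar\mu(dc,dh)=n\,\varphi(0)\,e^{-h}\,dc\,dh\qquad\text{on }\mathbb R^d\times\mathbb R.$$

Let $\mu$ be its restriction to $0\le h\le d+1$. We draw a Poisson process with intensity $\mu$ on $(\mathbb R^d/P\mathbb Z^d)\times[0,d+1]$ and lift it to a periodic family $(c_i,h_i)$. The *score* of anchor $i$ at $x$ is

$$z_i(x)=h_i-\tfrac12|x-c_i|^2 .$$

This is a truncated version of Smith's storm process [16]. For any fixed $x$, in the coordinates $g=c-x$ and $z=h-|g|^2/2$,

$$\bar\mu=n\,\varphi(g)\,e^{-z}\,dg\,dz. \tag{3}$$

Put $\zeta_i=(z_i)_+$, and let $\zeta_{(1)}\ge\zeta_{(2)}\ge\cdots$ be these numbers in decreasing order. Only finitely many of the $\zeta_i$ are nonzero on any bounded set. Define

$$\theta=\frac1m\sum_{j=d+2m+1}^{d+3m}\zeta_{(j)},\qquad u_i=(\zeta_i-\theta)_+,\qquad Z=\sum_iu_i .$$

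Where $Z>0$, the vector $u/Z$ is the sparsemax of $\zeta/Z$. Thus $Z$ acts as a state-dependent regularization coefficient. Since $\theta\ge\zeta_{(d+3m)}$ and $h_i\le d+1$,

$$\#\{i:u_i(x)>0\}\le d+3m-1,\qquad u_i(x)>0\ \Rightarrow\ |x-c_i|\le2\sqrt d. \tag{4}$$

The threshold $\theta$ averages $m$ order statistics because a single one can change at a rate of order $\sqrt d$.

### C. Regular Points

We call $x\in\mathcal N$ *regular* if the following conditions hold.

- **(R1)** At least $2d$ scores $z_i(x)$ are nonnegative.
- **(R2)** For each integer $0\le j\le(d+1)/\omega$, fewer than $d+m$ scores lie in $[j\omega,(j+2)\omega]$.
- **(R3)** For each $v\in\mathcal V$,
$$\sum_i\big(1+\min(z_i(x),0)+\langle c_i-x,v\rangle\big)_+\le Kn.$$

The first two conditions keep $Z$ away from zero. The third prevents the gradients of the relevant scores from lining up in one direction.

**Lemma 1.** If $x$ is regular, then on the ball of radius $2\delta$ around $x$ we have $Z>0$, and $u/Z$ is $(1/\delta)$-Lipschitz into $\ell_1$.

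### D. Clusters of Irregular Points

A point is irregular with probability $e^{-\Theta_\eta(d)}$, whereas one period contains $d^{\Theta(d)}$ points of $\mathcal N$ for large $d$. A union bound therefore cannot exclude irregular points. The same mismatch produces the factor $d\log d$ in the coverings of Erdős and Rogers [15].

We allow irregular points and show instead that they do not percolate. Since irregularity has long-range dependence, we use the binary tree renormalization of dependent percolation, in a form similar to that of Ráth [17].

A *pattern* of level $0$ with root $x\in\mathcal N$ is the set $\{x\}$. A pattern of level $j\ge1$ with root $x$ is the union of two patterns of level $j-1$, called its *halves*, whose roots $x$ and $x'$ satisfy $R_j\le|x-x'|\le2R_j$. By induction, it lies within $3R_j$ of its root. Hence its halves are at distance at least

$$R_j-6R_{j-1}=4R_{j-1}, \tag{5}$$

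and it has exactly $2^j$ points.

**Lemma 2.** All points of a given pattern of level $J$ are irregular with probability at most $\big(\delta/(600M^2)\big)^{d2^J}$.

Let $\mathcal B$ be the set of irregular points, and let $O=\{y:\mathrm{dist}(y,\mathcal B)<2\delta\}$.

**Lemma 3.** With positive probability, every connected component of $O$ lies within distance $3R_J+1$ of each point of $\mathcal B$ that it contains.

We fix such a realization and add one anchor for each component of $O$, placed at a point of $\mathcal B$ in that component. For $y\in O$, let $e(y)$ be the unit mass on the anchor of its component. The final weights are

$$w(y)=(1-\chi(y))\frac{u(y)}{Z(y)}+\chi(y)\,e(y),\qquad
\chi(y)=\min\Big\{1,\Big(2-\frac{\mathrm{dist}(y,\mathcal B)}{\delta}\Big)_+\Big\}, \tag{6}$$

where a term with coefficient zero is omitted. Appendix D verifies that these weights prove Theorem 1.

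### E. Connection to Lipschitz Extension

An expert policy is often known only on a subset of states. Johnson, Lindenstrauss, and Schechtman [18] extended Lipschitz maps with values in a Banach space from subsets of $\mathbb R^d$ at the cost of a factor $O(d)$. J. R. Lee and Naor [13] improved the factor to $O(\sqrt d)$ for the Euclidean norm by averaging over random partitions. Theorem 1 gives the same factor while reading only linearly many values at each point.

**Corollary 1.** Let $X\subset\mathbb R^d$ be closed and nonempty. Every $1$-Lipschitz map $f$ from $X$ to a normed space has an $O(\sqrt d)$-Lipschitz extension to $\mathbb R^d$ whose value at each point is a convex combination of at most $4d$ values of $f$. The weights do not depend on $f$.

## IV. Performance Error and Sensitivity Bounds

Given a rounding, discard the anchors whose weights vanish on $\mathcal S$. For each remaining anchor, choose $s_i\in\mathcal S$ with $w_i(s_i)>0$ and an action $a_i$ maximizing $Q^*(s_i,\cdot)$. The *anchored policy* is

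$$\pi(a|s)=\sum_{i:\,a_i=a}w_i(s).$$

**Theorem 2.** Let $\eta\in(0,1]$ and $\varepsilon>0$. Every MDP satisfying (1) has an anchored policy with

$$\mathrm{Supp}(\pi)\le\lceil(1+\eta)d\rceil,\qquad \mathrm{Err}(\pi)\le\varepsilon,\qquad \mathrm{Sens}(\pi)\le\frac{4C_\eta\sqrt d\,L}{(1-\gamma)\varepsilon}.$$

Moreover, every policy that uses only the supporting actions of $\pi$ has error at most $\varepsilon$.

The next two theorems show that neither bound can be improved in general. The first is a form of the Lebesgue covering obstruction, which also underlies lower bounds for replicable learning [19]. The second is a functional form of the isoperimetric lower bound for random partitions [11].

**Theorem 3.** For all $d,L,\gamma,\varepsilon$, there is an MDP satisfying (1), with $d+1$ actions, in which every continuous policy with $\mathrm{Supp}(\pi)\le d$ has $\mathrm{Err}(\pi)>\varepsilon$.

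**Theorem 4.** For all $d,L,\gamma,\varepsilon$, there is an MDP satisfying (1) in which every policy with $\mathrm{Err}(\pi)\le\varepsilon$ has

$$\mathrm{Sens}(\pi)\ge\frac{\sqrt d\,L}{21(1-\gamma)\varepsilon}.$$

The proofs are given in Appendix F. Together, the three theorems yield

$$\Lambda(d,k)=\begin{cases}\infty,&k\le d,\\[4pt] \Theta_\eta\!\left(\dfrac{\sqrt d\,L}{(1-\gamma)\varepsilon}\right),&(1+\eta)d\le k\le\infty.\end{cases}$$

Letting $\eta$ tend to zero slowly shows that $d+o(d)$ actions already give the factor $d^{1/2+o(1)}$. Refining the discretization of the action space changes none of these guarantees, as long as (1) holds.

## V. Conclusion

In this paper, we have located the threshold in the trade-off among support size, sensitivity and performance error. A smooth, near-optimal policy may need more modes than the state has dimensions. Any fixed fraction of additional modes makes sparsity free in the worst case, up to a constant factor.

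The result is structural. The constant $C_\eta$ is large, the number of anchors is at least exponential in $d$, and we do not claim an efficient learning algorithm. For exactly $d+1$ actions, the optimal dependence on the dimension remains between $\sqrt d$ and $d$.

## Appendix

### A. Smoothness near Regular Points

*Proof of Lemma 1.* The left side of (R3) is convex in $v$, so (R3) holds for all $|v|\le2$. Let $|y-x|\le1$, let $\xi$ be a unit vector, and write $g_i=c_i-x$. Consider an anchor with $z_i(y)\ge0$. We claim that

$$1+|\langle g_i,\xi\rangle|\le1+\min(z_i(x),0)+\langle g_i,v\rangle$$

for one of the four vectors $v\in\{\pm\xi,\ y-x\pm\xi\}$.

If $z_i(x)\ge0$, take $v=\pm\xi$. Otherwise take $v=y-x\pm\xi$ and use $z_i(x)+\langle g_i,y-x\rangle\ge z_i(y)\ge0$. This proves the claim.

Since $\nabla z_i(y)=g_i-(y-x)$, it follows that

$$\sum_{i:\,z_i(y)\ge0}|\langle\nabla z_i(y),\xi\rangle|\le4Kn .$$

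Integrating along segments shows that $\zeta$ is $4Kn$-Lipschitz into $\ell_1$ on the unit ball around $x$.

Sorting does not increase $\ell_1$ distances, so $\theta$ is $(4Kn/m)$-Lipschitz there. By (4), at most $4d$ coordinates are nonzero in $u(y)$ or $u(y')$, for any $y,y'$. Hence $u$ is Lipschitz into $\ell_1$ on this ball with constant

$$4Kn(1+4d/m)\le100Kn/\eta=:\beta .$$

By (R1), the largest $d+2m$ scores at $x$ are all at least $\theta(x)\in[0,d+1]$. By (R2), fewer than $d+m$ of them lie in $[\theta(x),\theta(x)+\omega]$. Thus $Z(x)\ge m\omega$. By (2),

$$\frac{\beta}{m\omega}\le\frac{600KM}{\eta^2\omega}\le\frac1{6\delta}.$$

Therefore $Z\ge m\omega/2$ on the ball of radius $2\delta$. For $y,y'$ in that ball,

$$\Big\|\frac{u(y)}{Z(y)}-\frac{u(y')}{Z(y')}\Big\|_1\le\frac{2\|u(y)-u(y')\|_1}{Z(y)}\le\frac{4\beta}{m\omega}|y-y'|\le\frac{|y-y'|}{\delta}.\qquad\blacksquare$$

### B. Probability of an Irregular Pattern

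*Proof of Lemma 2.* Put $\lambda=\log(1/(\omega M))=(\kappa-1)\log M$. Then $34\le\lambda\le M$.

**Step 1: tests.** Fix $x\in\mathcal N$ and use the coordinates $(g,z)$ of (3). If $x$ is irregular, then $\sum_if(c_i,h_i)\ge b$ for at least one *test* $(f,b)$ in the following list.

| Type | $f$ | $b$ | Number of tests |
|---|---|---|---|
| 1 | $-\mathbf 1\{z\ge0\}$ | $-2d$ | $1$ |
| 2 | $\lambda\mathbf 1\{j\omega\le z\le(j+2)\omega\}$ | $\lambda(d+m)$ | at most $3d/\omega$ |
| 3 | $(1+\min(z,0)+\langle g,v\rangle)_+$, $v\in\mathcal V$ | $Kn$ | at most $5^d$ |

Let $S_f=\{f\ne0\}$. For each test there is a point $y_f$, with $|y_f-x|\le4$, such that

$$S_f\subset\{(c,h):h-\tfrac12|c-y_f|^2\ge-9\}. \tag{7}$$

For types 1 and 2, take $y_f=x$. For type 3, take $y_f=x+v$, where the score equals $z+\langle g,v\rangle-8$.

Each test also satisfies

$$\int_{S_f}e^{tf_+}\,d\bar\mu\le ne^{\lambda t^2}\qquad(t\ge1). \tag{8}$$

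For types 1 and 2, this follows from $\bar\mu\{z\ge0\}=n$. For type 3, put $\sigma=1+\langle g,v\rangle$. On $S_f$ we have $f\le\sigma$ and $z>-\sigma$. By (3), the integral is at most

$$n\,\mathbb E\,e^{(t+1)\sigma}=n\,e^{(t+1)+8(t+1)^2}\le ne^{34t^2}, \tag{9}$$

where $g$ is standard Gaussian.

**Step 2: one point.** Define the Chernoff weight of a test by

$$q(f,b)=\exp\Big(-b+\int(e^f-1)\,d\mu\Big).$$

For type 1, the region $\{0\le z\le1,\ |g|^2\le2d\}$ has $0\le h\le d+1$. By Markov's inequality, its measure is at least $\frac n2(1-e^{-1})$. Hence $q\le e^{2d-n/8}$.

For type 2, $\mu(S_f)\le2\omega n$ and $2\omega ne^\lambda=2d$. Hence $q\le e^{2d}(\omega M)^{d+m}$.

For type 3, inequality (9) with $t=1$ gives $q\le e^{-n}$.

Let $q_x$ be the sum of the weights of all tests at $x$. We bound $(600eM/\delta)^dq_x$, recalling that $\delta=M^{-\kappa-2}$. By (2), types 1 and 3 contribute at most

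$$(600eM^{\kappa+3})^d\big(e^{2d-n/8}+5^de^{-n}\big)\le\big(M^{\kappa+4}e^{-M/8}\big)^d\le M^{-2d}.$$

Type 2 contributes at most

$$3d\,(600e^3)^d\,M^{4d+m}\,\omega^{m-1}\le M^{6d}M^{-\kappa\eta d/12}=M^{-2d}.$$

This is where more than $d$ anchors are needed: the factor $\omega^{d+m}$ must overcome the factor $\omega^{-d}$ from the spatial net. Since $2M^{-2d}\le M^{-d}$, we obtain

$$e^dq_x\le\big(\delta/(600M^2)\big)^d. \tag{10}$$

**Step 3: decoupling.** Choose one test $(f_x,b_x)$ at each point $x$ of the given pattern. We claim that

$$\int\big(e^{\sum_xf_x}-1\big)\,d\mu\le\sum_x\int(e^{f_x}-1)\,d\mu+d\,2^J. \tag{11}$$

Consider a subpattern $T$ of level $j\ge1$. Let $F'$ and $F''$ be the sums of the tests over its two halves. Then

$$e^{F'+F''}-1=(e^{F'}-1)+(e^{F''}-1)+(e^{F'}-1)(e^{F''}-1).$$

There are $2^J-1$ such subpatterns. It therefore suffices to show that the last product has integral at most $d$.

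The product vanishes outside the set $W=\bigcup(S_{f_{x'}}\cap S_{f_{x''}})$, where $x'$ and $x''$ range over the two halves. By (5), the corresponding points $y',y''$ in (7) satisfy

$$|y'-y''|\ge4R_{j-1}-8\ge3R_{j-1}.$$

The score of an anchor at the midpoint of $y'$ and $y''$ equals the average of its two scores plus $|y'-y''|^2/8$. On $S_{f_{x'}}\cap S_{f_{x''}}$, it is thus at least $R_{j-1}^2-9$. Applying (3) at the midpoint gives

$$\bar\mu(W)\le4^jn\,e^{9-R_{j-1}^2}.$$

On $W$, the square of the product is at most

$$\exp\Big(2\sum_{x\in T}(f_x)_+\Big)\le\sum_{x\in T}\mathbf 1_{S_{f_x}}\exp\big(2^{j+1}(f_x)_+\big).$$

By (8), the right side has integral at most $2^jn\,e^{\lambda4^{j+1}}$. The Cauchy–Schwarz inequality now bounds the integral of the product by

$$Md\cdot3^j\exp\Big(5+2\lambda4^j-\tfrac12M^2\,100^{j-1}\Big)\le d.$$

The last inequality holds for all $j\ge1$, because $\lambda\le M$ and $M\ge100$. This proves (11).

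**Step 4: conclusion.** By (7) and $h\le d+1$, the tests involve only anchors within distance $3R_J+4+\sqrt{2d+20}<P/2$ of the root. In that region, the periodic family is a Poisson process with intensity $\mu$. Hence, for $F=\sum_xf_x$,

$$\mathbb E\exp\sum_iF(c_i,h_i)=\exp\int(e^F-1)\,d\mu.$$

By Markov's inequality and (11), all chosen tests reach their thresholds with probability at most $\prod_xe^dq(f_x,b_x)$. Summing over the choices of tests gives $\prod_xe^dq_x$, and (10) completes the proof. $\blacksquare$

### C. Absence of Large Clusters

*Proof of Lemma 3.* Let $N_j$ be the largest number of patterns of level $j$ with a given root. Then $N_0=1$ and $N_j\le(6R_j/\delta)^dN_{j-1}^2$. Since $\sum_{j\ge1}2^{-j}=1$ and $\sum_{j\ge1}j2^{-j}=2$,

$$N_J\le(600M/\delta)^{d2^J}.$$

By periodicity, it suffices to consider roots in one period. Their number is at most

$$(3P\sqrt d/\delta)^d\le\big(60\cdot10^JM^{\kappa+3}d\big)^d\le M^{d(\kappa+4+J+\log d)}.$$

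By Lemma 2, a pattern of level $J$ contained in $\mathcal B$ exists with probability at most

$$M^{d(\kappa+4+J+\log d-2^J)}<1.$$

Here we used $J\le2^{J-1}$ and the definition of $J$. Fix a realization with no such pattern.

Call two points of $\mathcal B$ *linked* if they are joined by a sequence in $\mathcal B$ with steps of length at most $4\delta\le1$. We show by induction that a point $x$ linked to a point at distance at least $3R_j$ is the root of a pattern of level $j$ in $\mathcal B$.

The case $j=0$ is immediate. For $j\ge1$, let $x'$ be the first point of the sequence with $|x'-x|\ge R_j$. Then $|x'-x|\le2R_j$. The points $x$ and $x'$ are linked to each other, and their distance exceeds $3R_{j-1}$. Each is therefore the root of a pattern of level $j-1$ in $\mathcal B$, and the union is the required pattern.

Consequently, linked points are less than $3R_J$ apart. A component of $O$ is a union of open balls of radius $2\delta$ whose centers are linked, which proves the lemma. $\blacksquare$

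### D. Sparse Rounding

*Proof of Theorem 1.* If $\chi(y)<1$, then $\mathrm{dist}(y,\mathcal B)>\delta$, so $y$ is within $\delta$ of a regular point. By Lemma 1, the weights (6) are well defined, and $u/Z$ is locally $(1/\delta)$-Lipschitz on the open set $\{\chi<1\}$.

The weights sum to one. By (4), at most $(d+3m-1)+1\le k$ of them are nonzero.

The function $\chi$ is $(1/\delta)$-Lipschitz. We bound the change of each term of (6) between two points $y$ and $y'$.

- If the segment $[y,y']$ lies in $\{\chi<1\}$, the first term changes by at most $2|y-y'|/\delta$. Otherwise the segment contains a point with $\chi=1$, and the change is at most $(1-\chi(y))+(1-\chi(y'))\le|y-y'|/\delta$.
- If the segment lies in $O$, then $e$ is constant on it, and the second term changes by at most $|y-y'|/\delta$. Otherwise the segment contains a point with $\chi=0$, and the change is at most $\chi(y)+\chi(y')\le|y-y'|/\delta$.

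Thus we may take $\ell=3/\delta=3M^{\kappa+2}\le(2/\eta)^{O(1/\eta)}$.

By (4) and Lemma 3, the radius is at most $\max(2\sqrt d,\,3R_J+1)$. By the minimality of $J$,

$$R_J\le M(2^J)^4\le M\big(4(\kappa+4+\log d)\big)^4=O(\eta^{-6}\sqrt d).$$

The product of the radius and $\ell$ is therefore at most $(2/\eta)^{O(1/\eta)}\sqrt d$. Rescaling gives any prescribed radius $\rho$. $\blacksquare$

### E. Lipschitz Extension

*Proof of Corollary 1.* Let $D(x)=\mathrm{dist}(x,X)$, and let $p(x)$ be a nearest point of $X$. For $j\in\mathbb Z$, let $(c^j_i,w^j_i)$ be the rounding of Theorem 1 with $\eta=1$, $k=2d$ and $\rho=2^j$. Set $F=f$ on $X$, and for $x\notin X$ set

$$F(x)=\sum_j\big(1-|\log_2D(x)-j|\big)_+\sum_iw_i^j(x)\,f(p(c_i^j)).$$

At most two values of $j$ contribute, and they satisfy $D(x)/2<2^j<2D(x)$. Hence $F(x)$ is a convex combination of at most $4d$ values of $f$, taken at points within $5D(x)$ of $x$. In particular, $\|F(x)-f(p(x))\|\le6D(x)$, so $F$ is continuous at the points of $X$.

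Near $x\notin X$, the vector of weights has $\ell_1$ Lipschitz constant $O(\sqrt d/D(x))$. Since the weights sum to one, we may subtract $f(p(x))$ from all the values involved, after which they have norm $O(D(x))$. Thus $F$ is locally $O(\sqrt d)$-Lipschitz outside $X$. Splitting a segment at its first and last points in $X$ gives the global bound. $\blacksquare$

### F. Performance Error and Sensitivity Bounds

*Proof of Theorem 2.* Apply Theorem 1 with $\rho=(1-\gamma)\varepsilon/(4L)$. Merging anchors that have the same action increases neither the support size nor $\ell_1$ distances. This gives the first and third bounds.

If $w_i(s)>0$, then $|s-s_i|\le2\rho$. Both $V^*$ and $Q^*(\cdot,a_i)$ are $L$-Lipschitz, and they agree at $s_i$. Hence

$$V^*(s)-Q^*(s,a_i)\le4L\rho=(1-\gamma)\varepsilon.$$

For any policy $\pi'$ that uses only such actions, the Bellman equations give $\mathrm{Err}(\pi')\le(1-\gamma)\varepsilon+\gamma\,\mathrm{Err}(\pi')$. Therefore $\mathrm{Err}(\pi')\le\varepsilon$. $\blacksquare$

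In all remaining examples, every state is absorbing and $\max_ar(s,a)=0$. Then $V^*=0$, $Q^*=r$, and

$$(1-\gamma)\,\mathrm{Err}(\pi)=\sup_s\sum_a\pi(a|s)\,(-r(s,a)). \tag{12}$$

*Proof of Theorem 3.* For $B>0$, let $\mathcal S=\{s\in\mathbb R_{\ge0}^{d+1}:\sum_as_a=B\}$, identified isometrically with a subset of $\mathbb R^d$. The reward

$$r(s,a)=\tfrac L2\big(s_a-\max_{a'}s_{a'}\big)$$

is $L$-Lipschitz. Let $\pi$ be continuous with $\mathrm{Supp}(\pi)\le d$, and put

$$b_a(s)=\big(1-(d+1)\pi(a|s)\big)_+.$$

Some action has probability zero at each state, so $\max_ab_a(s)=1$. The map $s\mapsto B\,b(s)/\|b(s)\|_1$ is therefore continuous from $\mathcal S$ to itself. By Brouwer's theorem, it has a fixed point $s=t\,b(s)$, where $t\ge B/(d+1)$.

Each product $\pi(a|s)b_a(s)$ is at most $1/(4(d+1))$. Thus $\sum_a\pi(a|s)s_a\le t/4$, while $\max_as_a=t$. By (12),

$$\mathrm{Err}(\pi)\ge\frac{3LB}{8(d+1)(1-\gamma)},$$

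which exceeds $\varepsilon$ for large $B$. $\blacksquare$

*Proof of Theorem 4.* Put $b=2(1-\gamma)\varepsilon/L$. Let $\mathcal S$ be the ball of radius $8b$, let $\mathcal A$ be a finite $(b/2)$-net of it, and set $r(s,a)=-L(|s-a|-b/2)_+$.

Suppose that $\mathrm{Err}(\pi)\le\varepsilon$ and $\mathrm{Sens}(\pi)<\infty$, and write $\pi_a=\pi(a|\cdot)$. By (12), $\sum_a\pi_a(s)|s-a|\le b$ for every $s$.

The Lipschitz vector field $Y_a(s)=(s-a)/(|s-a|+b)$ has norm at most one. With $t=|s-a|$,

$$\operatorname{div}Y_a=\frac d{t+b}-\frac t{(t+b)^2}\ge\frac{db}{(t+b)^2}.$$

The right side is convex and decreasing in $t$, so Jensen's inequality gives $\sum_a\pi_a\operatorname{div}Y_a\ge d/(4b)$.

We apply the divergence theorem to each $\pi_aY_a$ and sum over $a$. Since the ratio of surface area to volume of $\mathcal S$ is $d/(8b)$,

$$\frac d{4b}\le\frac1{\mathrm{vol}(\mathcal S)}\int_{\mathcal S}\sum_a|\nabla\pi_a|\,ds+\frac d{8b}.$$

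At almost every $s$, we have $\sum_a|\langle\nabla\pi_a,g\rangle|\le\mathrm{Sens}(\pi)|g|$ for all $g$. Averaging over a standard Gaussian $g$ gives

$$0.79\sum_a|\nabla\pi_a|\le\sqrt d\,\mathrm{Sens}(\pi).$$

Hence $\mathrm{Sens}(\pi)\ge0.79\sqrt d/(8b)$, which implies the claim. $\blacksquare$

### G. Limits of State-Independent Rules

*Proof of Proposition 1.* (a) We may assume $|\mathcal A|\ge2$. Use the MDP in the proof of Theorem 3 with $d=|\mathcal A|-1$, and let $\pi(\cdot|s)=p(r(s,\cdot))$. This policy is continuous, and its error is bounded independently of $B$. For large $B$, it must therefore have full support at some state.

(b) Let $N=|\mathcal A|$. With absorbing states, the regularized action values differ from $r(s,\cdot)$ by a constant. The two policies are thus the softmax and the sparsemax of $r(s,\cdot)/\alpha$.

Let $r(s,\cdot)$ trace a polygonal path at unit $\ell_\infty$ speed, with its first coordinate zero and all others nonpositive. The path starts at $0$ and initially lowers half of the coordinates at unit speed. Differentiating at the start gives

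$$\mathrm{Sens}(\pi^{soft})\ge\frac1{2\alpha},\qquad\mathrm{Sens}(\pi^{sp})\ge\frac N{2\alpha}.$$

The path then visits $(0,-\alpha\log N,\dots,-\alpha\log N)$, where softmax loses at least $\frac\alpha3\log N$ per step. It also visits $(0,-\alpha/2,-\alpha,\dots,-\alpha)$, where sparsemax equals $(\frac34,\frac14,0,\dots,0)$ and loses $\alpha/8$ per step. The claim follows from (12). $\blacksquare$
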